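# SVMs, Convexity and the √(n log log n) Threshold for Planted Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Jethava, Martinsson, Bhattacharyya and Dubhashi (2013) proposed to find a planted clique of size $k$ by training a one-class SVM with kernel $I+A/\rho$ on the complement graph and returning the $k$ vertices with the largest coefficients. We determine when this works, for every fixed edge density. Contrary to what was expected, no positive semidefinite kernel of this form works at $k=C\sqrt n$, however large the constant $C$. At density $1/2$, the best such kernel recovers the clique at the sharp threshold
$$k^2/n=\log\log n-4\log\log\log n+0.924\ldots$$
The obstruction is convexity. For a slightly indefinite kernel, every KKT point identifies the clique once $k\ge1.4\sqrt n$. Both results follow from an entrywise Gaussian description of the SVM coefficients.

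**Keywords:** orthogonal labellings, one-class SVM, planted cliques, sharp thresholds, indefinite kernels

## 1. Introduction

The $\vartheta$ function of Lovász (1979) can locate a clique of size $C\sqrt n$ hidden in a random graph (Feige and Krauthgamer, 2000), at the price of a semidefinite program. Jethava et al. (2013) showed that $\vartheta$ is the minimum of a one-class SVM objective over a set of kernels. They also showed that on random graphs a single kernel $I+A/\rho$ comes within a constant factor of this minimum. This suggests reading the hidden vertices directly from the SVM coefficients.

The kernel has one free parameter, and the SVM is convex exactly when $\rho\ge-\lambda_{\min}(A)$. In this paper we ask what convexity costs: *how large must the planted set be before some convex member of the family ranks it first?* The answer is of order $\sqrt{n\log\log n}$, and the extra factor disappears when convexity is dropped.

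### 1.1 The Importance of Studying Individual Coefficients

In $G(n,1/2)$, ranking by degree finds planted cliques of size $C\sqrt{n\log n}$ (Kučera, 1995). Spectral methods reach $C\sqrt n$ (Alon et al., 1998), and message passing reaches $\sqrt{n/e}$ in nearly linear time (Deshpande and Montanari, 2015). Kunisky and Mao (2026) give recent trade-offs between the constant and the running time. Much less is known about the SVM. Its objective value is understood, but recovery depends on the extreme coordinates of the optimizer, which the value does not control.

The closest work on such optimizers comes from ecology, where random Lotka–Volterra equilibria solve a similar complementarity problem. Their truncated Gaussian law was predicted by physicists (Diederich and Opper, 1989; Bunin, 2017). It was proved by Akjouj et al. (2023), building on the analysis of nonnegative PCA by Montanari and Richard (2016). Our equation (3) is the fixed-point system of Akjouj et al. Their theorem concerns the empirical distribution of all coordinates. It does not see extreme values or a planted set of $o(n)$ vertices, and we need both.

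### 1.2 Contributions

We show that an explicit number $\mu$, depending on $k$ and $\rho$, governs recovery (Theorem 3). Consider an independent set planted in $G(n,p)$, and put
$$\sigma=\sqrt{p(1-p)},\qquad \lambda=\frac{kp}{\sigma\sqrt n},\qquad r=\frac{\rho}{\sigma\sqrt n}.$$
For $p=1/2$ we have $\lambda=k/\sqrt n$. We obtain the following sharp thresholds for exact recovery.

| Choice of $\rho$ | Convex | Threshold |
|---|---|---|
| $(1+\delta)(2\sigma\sqrt n+kp)$, $\delta>0$ | yes | $\lambda\sim(1+\sqrt2)\frac{\delta}{1+\delta}\sqrt{\log n}$ |
| $2\sigma\sqrt n+kp$ | yes | $\lambda\sim(2+2\sqrt2)^{1/2}(\log n)^{1/4}$ |
| $-\lambda_{\min}(A)$, the best convex choice | yes | $\lambda^2=\log\log n-4\log\log\log n+0.924\ldots$ |
| $(2+\eta)\sigma\sqrt n$, $\eta\downarrow0$, at all KKT points | no | $\lambda=1.395\ldots$ |

The first two rows are the kernels used in the analysis and the experiments of Jethava et al. (2013). They disprove the claim, made in Sections 1.2 and 5.3.3 of that paper, that a large constant $\lambda$ suffices for its algorithm. The approximation of $\vartheta$ in that paper is unaffected.

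The best recovery guarantee we know of for this SVM is Theorem 21 of the same paper, which needs $k=\Omega(n^{2/3}\log^{1/3}n)$. The third row replaces it by the exact threshold.

#### 1.2.1 Structure of the Paper

Section 2 defines $\mu$ and states the general theorem, which is proved in Section 3. Section 4 derives the thresholds, and Section 5 compares them with published experiments. The random matrix estimates are in the appendices.

#### 1.2.2 Notation

We write $\mathbf e$ for the all-ones vector, $\mathbf e_S$ for the indicator of $S$, and $\bar x_S$ for the average of $x$ over $S$. The positive part $x_+$ is taken entrywise. Norms are Euclidean or spectral. The variable $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$.

Throughout, $p,\eta\in(0,1)$ are fixed and $1\le\lambda\le n^{1/4}$. Thus $k\ge c\sqrt n$ and $k/n\le Cn^{-1/4}$, where $c,C$ denote positive constants depending only on fixed parameters. An event holds *with high probability* (w.h.p.) if its probability tends to 1. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$.

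## 2. The SVM on a Planted Graph

As usual we pass to the complement, so that the clique becomes an independent set.

**Definition 1** *The planted graph is obtained from $G(n,p)$ by deleting all edges inside a set $S$ of $k$ vertices. Its adjacency matrix is $A$.*

For $\rho>0$ and $K=I+A/\rho$, the SVM is
$$\max_{\alpha\ge0}\ 2\mathbf e^\top\alpha-\alpha^\top K\alpha. \tag{1}$$
The maximum exists because $K$ has nonnegative entries and unit diagonal. At $\rho=-\lambda_{\min}(A)$ this is the program of Luz (1995), which Luz and Schrijver (2005) related to $\vartheta$. The KKT points of (1) are the solutions of
$$\alpha=(\mathbf e-A\alpha/\rho)_+ . \tag{2}$$
If $K\succeq0$, these are exactly the optimal solutions, and they form a convex set. The algorithm returns the set $\hat S(\alpha)$ of the $k$ vertices with the largest coefficients. Ties may be broken arbitrarily.

### 2.1 The Separation Parameter

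For $u\ge0$ define
$$m(u)=\mathbb E(u+Z)_+=u\Phi(u)+\varphi(u),\qquad s(u)^2=\mathbb E(u+Z)_+^2=\Phi(u)+um(u).$$
Then $u\le m(u)\le s(u)\le\sqrt{u^2+1}$ and $s'=m/s\le1$.

The function $\Psi=s+\Phi/s$ has derivative $um^2/s^3+\varphi/s$. This is positive and tends to 1, so $\Psi'\ge c$ on $[0,\infty)$. Since $\Psi(1)=1.993\ldots$, each $r\ge2$ determines a unique $u>1$ with
$$r=s+\frac{\Phi(u)}{s},\qquad s=s(u). \tag{3}$$
From now on, $u$ and $s$ without arguments denote these values. Both increase with $r$. As $r\to\infty$ we have $s=r-o(1)$ and $u\sim s$.

Let $J(v)=v\,m(u+1/v)$, extended continuously by $J(0)=1$. Then
$$J'(v)=u\Phi(u+1/v)+\varphi(u+1/v)\ge1/2. \tag{4}$$

**Definition 2** *The separation $\mu=\mu(\lambda,r)\in(0,\infty]$ is given by $J(1/\mu)=\max(s/\lambda,1)$. Equivalently, $\mu=\infty$ if $\lambda\ge s$, and otherwise $s\mu=\lambda\,m(u+\mu)$.*

Since $y\le m(y)\le y+1$ for $y\ge0$,
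$$\frac{s}{u+1}\Big(\frac1\lambda-\frac1s\Big)_+\le\frac1\mu\le\frac su\Big(\frac1\lambda-\frac1s\Big)_+ . \tag{5}$$
Both prefactors lie in $[1/2,2]$ and tend to 1 as $r\to\infty$. In particular $\mu\ge\lambda/2$.

**Theorem 3** *Fix $\varepsilon\in(0,1)$. W.h.p. the following hold simultaneously for all $r\ge2+\eta$.*

1. *If $\mu\ge(1+\sqrt2+\varepsilon)\sqrt{\log n}$, every KKT point has $\hat S=S$.*
2. *If $\mu\ge(1+\varepsilon)\sqrt{\log n}$, every KKT point has $|\hat S\cap S|\ge(1-n^{-c})k$.*
3. *If $\mu\le(1+\sqrt2-\varepsilon)\sqrt{\log n}$, some KKT point has $\hat S\ne S$.*
4. *If $\mu\le(1-\varepsilon)\sqrt{\log n}$, some KKT point has $|\hat S\cap S|\le n^{-c}k$.*

*When $K\succeq0$, statements 3 and 4 hold for every KKT point.*

Because the theorem is simultaneous in $r$, it covers a $\rho$ chosen after seeing the graph, or even after seeing $S$.

## 3. The Distribution of the SVM Coefficients

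In this section we prove Theorem 3. We will see that a KKT point either separates $S$ outright, or looks like a rectified Gaussian sample shifted by $\mu$ on $S$.

### 3.1 Preliminaries

Define
$$W=\frac{p(\mathbf e\mathbf e^\top-\mathbf e_S\mathbf e_S^\top)-A}{\sigma\sqrt n}.$$
All entries of $W$ are $O(n^{-1/2})$. Its $S\times S$ block is zero and its diagonal is deterministic. The remaining entries are centred, have variance $1/n$, and are independent up to symmetry.

**Remark 4** *We use the following standard facts.*

- *A convex $\ell$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $t$ with probability at most $4e^{-t^2/(4\ell^2)}$ (Talagrand, 1995).*
- *W.o.p. $\|W\|\le2+\eta/2$. This follows from Vu (2007) and the previous fact.*
- *Let $w\in\mathbb R^n$ have independent centred entries of subgaussian norm $O(n^{-1/2})$. For fixed $y$, Hoeffding's inequality gives $\Pr(|w^\top y|>t\|y\|/\sqrt n)\le2e^{-ct^2}$. For fixed $R$ with $\|R\|\le C$ and $t\le1$, the Hanson–Wright inequality gives $\Pr(|w^\top Rw-\mathbb Ew^\top Rw|>t)\le2e^{-cnt^2}$ (Rudelson and Vershynin, 2013).*
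- *Let $X$ have variance 1 and be a sum of independent centred variables bounded by $b=o(1)$. The Berry–Esseen theorem gives $|\Pr(X\le t)-\Phi(t)|\le Cb$. Moreover $\Pr(X>t)=(1+O((1+t^3)b))\bar\Phi(t)$ for $0\le t\le b^{-1/3}$ (Feller, 1943).*

We work on the event $\|W\|\le2+\eta/2$ and put $\beta=1/r\le\beta_0=1/(2+\eta)$. For $f\in\mathbb R^n$, the map $F(y)=(f+\beta Wy)_+$ is then a contraction. Its fixed point $x=x(\beta,f)$ is positively homogeneous in $f$, and
$$\|y-x\|\le C\|y-F(y)\|\quad\text{for all }y. \tag{6}$$

For $M\subseteq[n]$, obtain $W^M$ and $f^M$ by zeroing the rows, columns and entries indexed by $M$. Let $x^M$ be the corresponding fixed point, with $x^M=0$ if $\|W^M\|>2+\eta/2$. It vanishes on $M$ and is independent of the edges that meet $M$. We abbreviate $\{j\}$ to $j$, and write $x_M$ for the restriction of $x$ to $M$.

Apply (6), or its version for $W^M$, to three choices of $y$: zero, the vector $x$ with its entries in $M$ removed, and the fixed point for other parameters. This gives
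$$\|x^M\|\le C\|f_+\|,\qquad \|x-x^M\|\le C\|x_M\|, \tag{7}$$
$$\|x^M(\beta,f)-x^M(\beta',f')\|\le C\big(\|f-f'\|+|\beta-\beta'|\,\|f_+\|\big). \tag{8}$$

**Lemma 5** *Let $z_j=(Wx^j)_j$ and $\xi_j=(f_j+\beta z_j)_+$. W.o.p., for all $j$, all $\beta\in(0,\beta_0]$ and all $f\in\operatorname{span}(\mathbf e,\mathbf e_S)$,*
$$\frac{\xi_j}{1+C\beta}\le x_j\le(1+C\beta)\xi_j,\qquad |z_j|\le C\|f_+\|\frac{\log n}{\sqrt n}.$$

**Proof** The vector $F(x^j)-x^j$ vanishes outside coordinate $j$, where it equals $\xi_j$. By (6) and (7), $\|x-x^j\|\le C\min(x_j,\xi_j)$. The first claim follows, since $|x_j-\xi_j|\le\beta\|W\|\|x-x^j\|$.

For the second claim we may assume $\|f_+\|=1$. Then $\|\beta W^jx^j\|_\infty\le C_0$ for a constant $C_0$. Raising the entries of $f$ that are below $-C_0$ up to $-C_0$ therefore leaves $x^j$ unchanged. The three parameters now range over a bounded set. Apply Hoeffding's inequality on a net of mesh $n^{-3}$, and extend by (8). ∎

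### 3.2 Two Kinds of KKT Points

Substituting the definition of $W$ into (2) gives
$$\alpha=x\big(\beta,\ h\mathbf e+\beta\lambda\bar\alpha_S\mathbf e_S\big),\qquad h=1-p\,\mathbf e^\top\alpha/\rho. \tag{9}$$

**Definition 6** *Let $L=\log^2n$. A KKT point is diffuse if $\lambda\bar\alpha_S\le Lh$.*

A diffuse point has $h>0$. Otherwise $h=\bar\alpha_S=0$, so (9) gives $\alpha=0$, contradicting (2).

**Lemma 7** *W.o.p., for all $r\ge2+\eta$, every KKT point that is not diffuse has $\hat S=S$.*

**Proof** By Lemma 5 it suffices to show that $\min_{i\in S}\xi_i>(1+C\beta)^2\max_{j\notin S}\xi_j$.

Suppose $h\le0$. Since $\alpha\ne0$, the vector $f$ in (9) has a positive value $f_*$ on $S$. For all $j$ we have $|z_j|\le Cf_*\sqrt{k/n}\log n=o(f_*)$. Hence $\xi_j=(1+o(1))f_*$ on $S$, and $\xi_j=o(f_*)$ outside $S$.

Suppose $h>0$. Divide by $h$, so that $f=\mathbf e+\beta a\mathbf e_S$ with $a>L$. Now $|z_j|\le C(1+a\sqrt{k/n})\log n=o(a)$. Hence $\xi_i\ge1+\beta a/2$ on $S$, while $(1+C\beta)^2\xi_j\le1+\beta\,o(a)$ outside $S$. ∎

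For diffuse points we study $x=x(\beta,\mathbf e+\beta a\mathbf e_S)$, with $(\beta,a)$ in $\mathcal P=(0,\beta_0]\times[0,L]$.

**Theorem 8** *One can write*
$$x_j=\frac{\tau}{\hat s}\big(\hat u+\hat\mu\mathbf 1_{j\in S}+\zeta_j\big)_+,\qquad \tau=\frac{\|x\|}{\sqrt n},\qquad \hat\mu=\frac a\tau, \tag{10}$$
*so that, for fixed $t,\varepsilon>0$, the following hold w.h.p. simultaneously on $\mathcal P$.*

*(a) We have $c\le\tau\le C$ and*
$$|\hat u-u|+|\hat s-s|+\sup_{y\ge0}\Big|\frac1k\sum_{j\in S}(y+\zeta_j)_+-m(y)\Big|\le n^{-1/5}.$$
*The fraction of positive coordinates of $x$ is within $n^{-1/5}$ of $\Phi(u)$.*

*(b) For $U\in\{S,S^c\}$ and either sign, let $N$ count the $j\in U$ with $\pm\zeta_j>t\sqrt{\log n}$. Then $N\le|U|n^{-t^2/2+\varepsilon}$. Also $N\ge|U|n^{-t^2/2-\varepsilon}$ whenever this lower bound is at least 1.*

**Proof** See Appendix A. ∎

**Lemma 9** *W.h.p., uniformly in $r\ge2+\eta$, the following hold. If a diffuse KKT point exists, then $\mu<\infty$, and every such point is a positive multiple of (10) with $\hat\mu=(1+o(1))\mu$. If $\mu\le\log n$, a diffuse KKT point exists. If in addition $K\succeq0$, all KKT points are diffuse.*

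**Proof** By (9), a diffuse point equals $hx$, where $a\in[0,L]$ solves $a=\lambda\bar x_S$. Conversely, any such solution gives a diffuse KKT point on taking $h=(1+p\,\mathbf e^\top x/\rho)^{-1}$. Since $\hat\mu\le CL$, Theorem 8(a) gives
$$\frac{\hat s}{\tau}\Big(\bar x_S-\frac a\lambda\Big)=m(u+\hat\mu)-\frac{s\hat\mu}{\lambda}+o(1). \tag{11}$$

Suppose the left side vanishes. Then $\hat\mu>0$, because $m(u)\ge1$, and $|J(1/\hat\mu)-s/\lambda|=o(1/\hat\mu)$. As $J\ge1$, this remains true with $s/\lambda$ replaced by $\max(s/\lambda,1)=J(1/\mu)$. By (4), $|1-\hat\mu/\mu|=o(1)$.

Now let $\mu\le\log n$. At $a=L$ we have $\hat\mu\ge cL$. By (4), the right side of (11) is then at most $(1-\hat\mu/\mu)/2+o(1)<0$. The continuous function $\bar x_S-a/\lambda$ is nonnegative at $a=0$, so it has a zero in $[0,L)$.

Finally, let $K\succeq0$. A segment between a diffuse and a non-diffuse KKT point would consist of KKT points. One of them would satisfy $\lambda\bar\alpha_S=Lh$, that is $a=L$, which we have just excluded. ∎

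**Proof of Theorem 3** By Lemmas 7 and 9, it suffices to prove all four conclusions for diffuse points. If one exists, then $\lambda\le2\mu\le CL$, so $k=n^{1/2+o(1)}$.

Put $Y_j=(\hat\mu\mathbf 1_{j\in S}+\zeta_j)/\sqrt{\log n}$. By (10), $Y_i>\max(Y_j,0)$ implies $\alpha_i>\alpha_j$. Theorem 8(b) gives
$$\max_{j\notin S}Y_j=\sqrt2+o(1),\qquad \min_{i\in S}Y_i=\frac{\hat\mu}{\sqrt{\log n}}-1+o(1).$$
This proves statements 1 and 3.

For statement 2, let $V=\{j:Y_j>1+\varepsilon/2\}$. By Theorem 8(b), both $V\setminus S$ and $S\setminus V$ have size at most $n^{-c}k$. The claim follows because $\hat S$ either contains $V$ or is contained in it.

For statement 4, let $V=\{j:Y_j>1-\varepsilon/2\}$. Now $|V\setminus S|>k$ and $|V\cap S|\le n^{-c}k$. Hence $\hat S\subseteq V$, and the claim follows. ∎

## 4. Finding Planted Cliques with an SVM

We now evaluate $\mu$ for specific kernels, beginning with those for which (1) is convex.

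### 4.1 Positive Semidefinite Kernels

We have $K\succeq0$ exactly when $r\ge r_0:=-\lambda_{\min}(A)/(\sigma\sqrt n)$. The next lemma is a quantitative version, for our model, of the usual outlier formula for deformed Wigner matrices (Féral and Péché, 2007).

**Lemma 10** *Fix $\varepsilon>0$. If $1+\varepsilon\le\lambda\le\log n$, then w.o.p. $|r_0-\lambda-1/\lambda|\le n^{-1/5}$. If $\lambda\ge\log n$, then w.o.p. $r_0\ge\lambda/2$.*

**Proof** See Appendix B. ∎

This explains the cost of convexity. The separation becomes infinite when $s=\lambda$, which by (3) means $r=\lambda+\Phi(u)/\lambda$. Convexity stops us at $r=\lambda+1/\lambda$. The gap is proportional to $\bar\Phi(u)$, the fraction of vertices that are not support vectors. That fraction is roughly $e^{-\lambda^2/2}$. So $\mu$ is roughly $e^{\lambda^2/2}$, and it must reach order $\sqrt{\log n}$.

**Theorem 11** *Fix $\varepsilon>0$ and let $\lambda\ge1+\varepsilon$. Define $\Delta$, $\Delta_0$ and $\Delta_1$ by*
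$$\lambda^2=\log\log n-4\log\log\log n+\Delta,$$
$$\Delta_0=1-\log(2\pi)=-0.837\ldots,\qquad \Delta_1=\Delta_0+2\log(1+\sqrt2)=0.924\ldots$$
*W.h.p. the following hold for all optimal solutions of (1).*

1. *If $\Delta\le\Delta_0-\varepsilon$, then $|\hat S\cap S|=o(k)$ for every $\rho\ge-\lambda_{\min}(A)$.*
2. *If $\Delta\le\Delta_1-\varepsilon$, then $\hat S\ne S$ for every $\rho\ge-\lambda_{\min}(A)$.*
3. *If $\Delta\ge\Delta_0+\varepsilon$, then $|\hat S\cap S|=(1-o(1))k$ for $\rho=-\lambda_{\min}(A)$.*
4. *If $\Delta\ge\Delta_1+\varepsilon$, then $\hat S=S$ for $\rho=-\lambda_{\min}(A)$.*

**Proof** By Lemma 10, $r_0\ge2+\eta$ for some $\eta=\eta(\varepsilon)$, so Theorem 3 applies. If $\lambda\ge\log n$, then $\mu\ge\lambda/2$ gives exact recovery. Assume $\lambda\le\log n$. Passing to subsequences, we may suppose that $\lambda$ is bounded or tends to infinity.

At $r=r_0$, equation (3) and Lemma 10 give
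$$(s-\lambda)\Big(1-\frac1{\lambda s}\Big)=\frac{\bar\Phi(u)}s+O(n^{-1/5}). \tag{12}$$
If $\lambda$ is bounded, then $s-\lambda\ge c$, and $\mu=O(1)$ by (5).

If $\lambda\to\infty$, then $u\sim s\sim\lambda$, and (12) shows that $s-\lambda=o(1/\lambda)$. Since $s^2=u^2+1-o(1)$, we get $u^2=\lambda^2-1+o(1)$. Hence
$$\bar\Phi(u)\sim\frac{\varphi(u)}u\sim\sqrt{\frac e{2\pi}}\,\frac{e^{-\lambda^2/2}}\lambda .$$
Substituting this into (12), and then into (5), yields
$$\frac1{\mu(\lambda,r_0)}=(1+o(1))\sqrt{\frac e{2\pi}}\,\frac{e^{-\lambda^2/2}}{\lambda^4}+O(n^{-1/5}). \tag{13}$$

For fixed $\Delta$, this says that $\mu(\lambda,r_0)\sim e^{(\Delta-\Delta_0)/2}\sqrt{\log n}$. The factor $e^{(\Delta-\Delta_0)/2}$ equals 1 at $\Delta_0$ and $1+\sqrt2$ at $\Delta_1$. The main term of (13) decreases in $\lambda$, so Theorem 3 gives all four claims at $r=r_0$.

It remains to treat $r>r_0$ in claims 1 and 2. The quantity $(1/\lambda-1/s)_+$ increases with $r$. By (5), $\mu(\lambda,r)\le4\mu(\lambda,r_0)$, and the factor 4 improves to $1+o(1)$ when $\lambda\to\infty$. Theorem 3 completes the proof. ∎

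### 4.2 The Kernels Used in Earlier Work

**Corollary 12** *Fix $\delta\ge0$ and $\varepsilon\in(0,1)$. Let $\lambda\ge1+\varepsilon$ and $\rho=(1+\delta)(2\sigma\sqrt n+kp)$, and put*
$$\lambda_\gamma=\begin{cases}\dfrac{\gamma\delta}{1+\delta}\sqrt{\log n}&\text{if }\delta>0,\\[2mm] \sqrt{2\gamma}\,(\log n)^{1/4}&\text{if }\delta=0.\end{cases}$$
*W.h.p. exact recovery holds if $\lambda\ge(1+\varepsilon)\lambda_{1+\sqrt2}$ and fails if $\lambda\le(1-\varepsilon)\lambda_{1+\sqrt2}$. The overlap $|\hat S\cap S|/k$ tends in probability to 1 if $\lambda\ge(1+\varepsilon)\lambda_1$, and to 0 if $\lambda\le(1-\varepsilon)\lambda_1$.*

**Proof** Here $r=(1+\delta)(\lambda+2)$, so $s\ge r-1\ge\lambda+1$. Thus $\mu=O(1)$ for bounded $\lambda$. When $\lambda\to\infty$ we have $s=r-o(1)$. Then (5) gives $\mu\sim\lambda(1+\delta)/\delta$ for $\delta>0$, and $\mu\sim\lambda^2/2$ for $\delta=0$. In the ranges where failure is claimed, $K\succeq0$ by Lemma 10. Apply Theorem 3. ∎

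In particular, Algorithm 2 of Jethava et al. (2013), where $\lambda=2t$, finds a vanishing fraction of the planted set for every constant $t\ge1$.

### 4.3 Indefinite Kernels

The remedy is to keep the value of $\rho$ that suits the graph without a planted set.

**Theorem 13** *Fix $r>2$ and $\varepsilon>0$, and let $s$ be given by (3). If $\lambda\ge s$, then w.h.p. every KKT point of (1) has $\hat S=S$. If $\lambda\le s-\varepsilon$, then w.h.p. some KKT point has $|\hat S\cap S|=o(k)$. As $r\downarrow2$, the threshold $s$ decreases to $1.395\ldots$*

**Proof** We have $\mu=\infty$ in the first case and $\mu=O(1)$ in the second, so Theorem 3 applies. At $r=2$, equation (3) has the solution $u=1.010\ldots$, $s=1.395\ldots$ ∎

For $\lambda\ge s$ we have $r<s+1/s\le\lambda+1/\lambda$, so this kernel is indefinite by Lemma 10. Nevertheless, any method that converges to a KKT point finds $S$, whatever its starting point. For another nonconvex approach at the scale $\sqrt n$, see Gheissari et al. (2023).

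## 5. Comparison with Reported Experiments

This section only evaluates our asymptotic formulas, and we have run no new experiments.

Jethava et al. (2013, Figure 3) take $n=20000$, $p=1/2$, $\delta=0$ and $\lambda=2t$. They report exact recovery in every trial at $t=2$, and in none at $t=1$. Definition 2 gives $\mu\approx12.6$ and $\mu\approx4.2$ respectively. These lie on either side of $(1+\sqrt2)\sqrt{\log n}\approx7.6$. That level does not pass $12.6$ until $n$ is about $6\cdot10^{11}$, which indicates why the failure at constant $t$ was not observed.

Our formulas do not explain the near-zero $F_1$ score reported at $t=1$, where they suggest a substantial overlap.

## 6. Conclusion

The ranking produced by the SVM is governed by one explicit parameter. Among positive semidefinite kernels $I+A/\rho$, Luz's choice is asymptotically the best, with a sharp threshold of order $\sqrt{n\log\log n}$. An indefinite kernel restores the order $\sqrt n$, although it does not reach the constant of message passing.

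Our lower bounds concern this family of kernels and the top-$k$ rule. Sparse graphs and the range $r\le2$ remain open. Equation (3) is solvable down to $r=\sqrt2$, where $s=1/\sqrt2$, but our contraction argument does not extend that far.

## Appendix A. Proof of Theorem 8

We use the leave-one-out method; see El Karoui (2018) and Bao et al. (2023) for related entrywise analyses.

Write $X\prec Y$ if, for every $\varepsilon>0$, w.o.p. $|X|\le n^\varepsilon Y$. Write $X\simeq Y$ if $X-Y\prec n^{-1/4}$. These bounds are uniform in deterministic parameters, so polynomially many of them can be combined by a union bound. Until Section A.3, the pair $\pi=(\beta,a)\in\mathcal P$ is deterministic and $f=\mathbf e+\beta a\mathbf e_S$.

### A.1 Deleting Vertices

Let $|M|\le C\sqrt n$. We have $\|f\|\le C\sqrt n$, and $0\le f^M\le x^M+\beta|W^Mx^M|$ entrywise. Combine these with (7) and with Lemma 5, whose proof applies equally to $W^M$. W.o.p. we get
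$$c\sqrt n\le\|x^M\|\le C\sqrt n,\qquad \|x^M\|_\infty\prec1,\qquad \|x-x^M\|\prec\sqrt{|M|}. \tag{14}$$

For $j\in M$, let $\tau_j^M$ be the standard deviation of $(Wx^M)_j$ given $W^M$. It equals $\|x^M\|/\sqrt n$ if $j\notin S$, and $\|x^M_{S^c}\|/\sqrt n$ if $j\in S$. By (14), $\tau_j^M\simeq\tau$. Set
$$Z_j^M=(Wx^M)_j/\tau_j^M,\qquad Z_j=Z_j^{\{j\}}.$$
Given $W^M$, the variables $Z_j^M$ for $j\in M$ are independent, since they involve disjoint sets of edges. W.o.p. over $W^M$, each satisfies the last item of Remark 4 with $b\prec n^{-1/2}$.

The vectors $x^j-x^M$ and $x^j(\pi)-x^j(\pi')$ are independent of row $j$ of $W$. Hoeffding's inequality, together with (14) and (8), therefore gives
$$Z_j-Z_j^M\prec\sqrt{|M|/n},\qquad Z_j(\pi)-Z_j(\pi')\prec|\pi-\pi'|. \tag{15}$$

We first show that few vertices are close to entering or leaving the support.

**Lemma 14** *Let $g=f+\beta Wx$ and $n^{-1/2}\le\delta\le1$. Then $|\{j:|g_j|\le\delta\}|\prec n\delta$. The same holds after deleting any one vertex.*

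**Proof** Let $N$ be this count. Fix an integer $\ell$ and a set $M$ of size $\ell$. Suppose $|g_j|\le\delta$ for all $j\in M$. Then $\|x_M\|\le\delta\sqrt\ell$, and (7) gives
$$|f_j+\beta\tau_j^MZ_j^M|\le C_\ell\delta\qquad(j\in M).$$
A normal density with mean $f_j\ge1$ is bounded on $[-1/2,1/2]$ by an absolute constant, whatever its variance. By Berry–Esseen and conditional independence, the displayed event has probability at most $(C'_\ell n^\varepsilon\delta)^\ell+O(n^{-D})$, for all $\varepsilon,D>0$.

Summing over $M$ gives $\mathbb E\binom N\ell=O((n^{1+\varepsilon}\delta)^\ell)$. By Markov's inequality, $\Pr(N>n^{1+2\varepsilon}\delta)=O(n^{-\varepsilon\ell})$, and $\ell$ is arbitrary. If a vertex has been deleted, add it to every deleted set in this argument. ∎

### A.2 The Effect of One Vertex on Itself

For $\nu\in[0,1]$, let $\kappa(\nu)=2\nu/(1+\sqrt{1-4\beta^2\nu})$. This function is Lipschitz in $(\beta,\nu)$ and satisfies
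$$\kappa(1-\beta^2\kappa)=\nu,\qquad 1-2\beta^2\kappa=\sqrt{1-4\beta^2\nu}\ge c. \tag{16}$$
For $T\subseteq[n]$, let $R_T$ be the matrix $(I-\beta W_{TT})^{-1}$, padded with zeros. Then $\|R_T\|\le C$. The support of $x$ depends on $W$, so we need the semicircle law for all $T$ at once.

**Lemma 15** $\max_T|n^{-1}\operatorname{tr}R_T-\kappa(|T|/n)|\prec n^{-1/4}$.

**Proof** First fix $T$ and put $X=n^{-1}\operatorname{tr}R_T$. For $l\in T$, let $w$ be column $l$ of $W$ with its diagonal entry zeroed. The Schur complement formula gives
$$1/(R_T)_{ll}=1-\beta W_{ll}-\beta^2w^\top R_{T\setminus l}\,w\simeq1-\beta^2X.$$
Here we used Hanson–Wright, eigenvalue interlacing, and the fact that all but at most $k$ entries of $w$ have variance $1/n$.

Multiplying by $(R_T)_{ll}/n$ and summing gives $X(1-\beta^2X)\simeq|T|/n$. Since $X$ is Lipschitz in $\beta$, this holds simultaneously on $[0,\beta_0]$. With $d=X-\kappa(|T|/n)$, it reads $d(1-2\beta^2\kappa-\beta^2d)\simeq0$. As $d=0$ at $\beta=0$, continuity and (16) force $d\simeq0$.

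To treat all $T$, we use the concentration argument of Guionnet and Zeitouni (2000). Let $\psi(t)=1/(1-\beta t)$ for $t\le2+\eta/2$, continued along its tangent beyond that point. Then $\psi$ is convex and $C$-Lipschitz. Hence $n^{-1}\operatorname{tr}\psi(W_{TT})$ is a convex, $C/n$-Lipschitz function of the edge indicators. It equals $X$ when $\|W\|\le2+\eta/2$, so its median is $\simeq\kappa(|T|/n)$.

By Talagrand's inequality, it deviates from the median by $n^{-1/4}$ with probability at most $4e^{-cn^{3/2}}$. A union bound over the $2^n$ sets finishes the proof. ∎

From now on, $\nu$ is the fraction of positive coordinates of $x$, and $\kappa=\kappa(\nu)$.

**Lemma 16** *For every $j$, $(Wx)_j\simeq z_j+\beta\kappa x_j$.*

**Proof** Work on the coordinates other than $j$, and let $w$ be column $j$ of $W$. Put
$$\tilde g=f+\beta W^jx^j,\qquad T=\{l:\tilde g_l>0\},\qquad d=(I+\beta W^jR_T)w.$$
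Let $P$ be the coordinate projection onto $T$. Then $P\tilde g=x^j$ and $Pd=R_Tw$. The matrix defining $d$ is bounded and independent of $w$, so $\|d\|_\infty\prec n^{-1/2}$.

The restriction $x_{-j}$ of $x$ is the fixed point of $y\mapsto(f+\beta x_jw+\beta W^jy)_+$. Consider the candidate
$$y=x^j+\beta x_jR_Tw=P(\tilde g+\beta x_jd).$$
Its image under this map is $(\tilde g+\beta x_jd)_+$. The candidate and its image can differ at $l$ only if $|\tilde g_l|\le\beta x_j|d_l|$, and then they differ by at most $\beta x_j|d_l|\prec n^{-1/2}$. By Lemma 14, the number of such $l$ is $\prec\sqrt n$. Thus (6) gives $\|x_{-j}-y\|\prec n^{-1/4}$.

Since $\|w\|\le C$ and $W_{jj}x_j\simeq0$, Hanson–Wright and Lemma 15 yield
$$(Wx)_j\simeq z_j+\beta x_j\,w^\top R_Tw\simeq z_j+\beta x_j\,\kappa(|T|/n).$$

Finally, $\|g-\tilde g\|\prec1$ by (14). If exactly one of $g_l$ and $\tilde g_l$ is positive, then $|g_l|\le n^{-1/3}$ or $|g_l-\tilde g_l|>n^{-1/3}$. Each alternative holds for $\prec n^{2/3}$ indices. Hence $|T|/n\simeq\nu$. ∎

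### A.3 Completing the Proof

Define
$$\zeta_j=\frac{(Wx)_j-\beta\kappa x_j}{\tau},\qquad \hat u=\frac r\tau,\qquad \hat s=r(1-\beta^2\kappa).$$
The fixed-point equation becomes $x_j=(f_j+\beta\tau\zeta_j+\beta^2\kappa x_j)_+$. Solving for $x_j$ gives (10). By (16),
$$\hat s\ge r/2,\qquad r=\hat s+\nu/\hat s. \tag{17}$$
Lemma 16 gives $\zeta_j\simeq Z_j$. In particular $\max_j|\zeta_j|\prec1$.

**Part (a).** Partition $U\in\{S,S^c\}$ into blocks $M$ of size $\Theta(\sqrt n)$. In each block, $\zeta_j\simeq Z_j^M$ by (15). Conditional independence, Hoeffding's inequality and Berry–Esseen then give
$$\sup_t\Big|\frac{|\{j\in U:\zeta_j\le t\}|}{|U|}-\Phi(t)\Big|\prec n^{-1/4}. \tag{18}$$

Apply these estimates on a net of $\mathcal P$ of mesh $n^{-3}$. By (8), moving to the nearest net point changes $x$ and $g$ by $O(n^{-2})$ in norm. By Lemma 14 at the net point, it changes $\nu$ by $\prec n^{-1/2}$, and hence each $\zeta_j$ by $\prec n^{-1/2}$. So (18) and $\max_j|\zeta_j|\prec1$ hold simultaneously on $\mathcal P$. The rest of part (a) is a deterministic consequence.

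Suppose $|\psi'(z)|\le B(1+|z|)$. Integrating (18) by parts shows that the average of $\psi(\zeta_j)$ over $U$ differs from $\mathbb E\psi(Z)$ by $\prec Bn^{-1/4}$. Taking $\psi(z)=(y+z)_+$ proves the claim about $m(y)$.

Next, (10) and the definition of $\tau$ give
$$\hat s^2=\frac1n\sum_j(\hat u+\hat\mu\mathbf 1_{j\in S}+\zeta_j)_+^2 .$$
Dropping $\hat\mu$ changes the right side by $\prec(1+\hat u)k/n$. Therefore $\hat s^2-s(\hat u)^2\prec(1+\hat u)n^{-1/4}$. Dividing by $\hat s+s(\hat u)\ge1+\hat u$ gives $\hat s\simeq s(\hat u)$.

By (10) and (18) we also have $\nu\simeq\Phi(\hat u)$. Now (17) shows that $\Psi(\hat u)\simeq r=\Psi(u)$. Since $\Psi'\ge c$ and $s'\le1$, we conclude that $\hat u\simeq u$, $\hat s\simeq s$ and $\nu\simeq\Phi(u)$.

**Part (b).** We may assume $\varepsilon<1/5$. We treat the plus sign, as the other is identical. Take a grid in $\mathcal P$ of mesh $n^{-\varepsilon/20}$, which has $O(Ln^{\varepsilon/10})$ points. By the fine net above and (15), w.o.p. $|\zeta_j(\pi)-Z_j(\pi')|\le1$ for all $j$ and all $\pi\in\mathcal P$, where $\pi'$ is the grid point nearest to $\pi$.

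It therefore suffices to estimate, at each grid point, the number $N'$ of $j\in U$ with $Z_j>y$, where $y=t\sqrt{\log n}\pm1$. Shifting $y$ by $n^{-1/3}$ changes $\bar\Phi(y)$ by a factor $1+O(n^{-1/4})$. Feller's estimate and (15) with $M=\{i,j\}$ thus give, for $i\ne j$,
$$\Pr(Z_j>y)=(1+O(n^{-1/4}))\bar\Phi(y),\qquad \Pr(Z_i>y,\,Z_j>y)=(1+O(n^{-1/4}))\bar\Phi(y)^2 .$$
Consequently
$$\mathbb EN'=|U|n^{-t^2/2+o(1)},\qquad \operatorname{Var}N'\le\mathbb EN'+O(n^{-1/4})(\mathbb EN')^2 .$$
Markov's inequality gives the upper bound, and Chebyshev's inequality gives the lower bound. Each fails with probability $O(n^{-\varepsilon/2})$, so a union bound over the grid completes the proof. ∎

## Appendix B. The Least Eigenvalue of the Planted Graph

**Proof of Lemma 10** Let $v=\mathbf e_S/\sqrt k$ and $H=W+\lambda vv^\top$. Then
$$-\frac{A}{\sigma\sqrt n}=H-\frac{p}{\sigma\sqrt n}\,\mathbf e\mathbf e^\top .$$
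Hence $r_0\le\lambda_{\max}(H)$, and $r_0\ge y^\top Hy$ for every unit vector $y\perp\mathbf e$. Projecting $v$ onto $\mathbf e^\perp$ gives $r_0\ge\lambda(1-k/n)-\|W\|$. This proves the second claim.

For the first claim, let $z=\lambda+1/\lambda\pm n^{-1/5}$, and choose $\eta$ so that $z\ge2+\eta$. Put $Q=(zI-W_{S^cS^c})^{-1}$ and $B=W_{S^cS}$. These matrices are independent. By Lemma 15 with $\beta=1/z$,
$$n^{-1}\operatorname{tr}Q\simeq q(z):=\tfrac12\big(z-\sqrt{z^2-4}\big).$$

For a fixed unit vector $y\in\mathbb R^S$, the entries of $By$ are independent and centred, with variance $1/n$ and subgaussian norm $O(n^{-1/2})$. Apply Hanson–Wright on a $1/4$-net of the unit sphere with at most $9^k$ points. Since $\sqrt{k/n}\prec n^{-1/4}$, this gives $\|B^\top QB-q(z)I\|\prec n^{-1/4}$.

As $W_{SS}=0$, the Schur complement of $zI-H$ on $S$ is
$$(z-q(z))I-\lambda vv^\top+E,\qquad \|E\|\prec n^{-1/4}.$$
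The function $z-q(z)$ has derivative at least 1 and equals $\lambda$ at $z=\lambda+1/\lambda$. For the upper choice of $z$, the Schur complement is therefore positive definite, and $r_0\le z$.

For the lower choice, let $y$ equal $v$ on $S$ and $QBv$ on $S^c$. Then $1\le\|y\|\le C$ and $y^\top(zI-H)y\le-n^{-1/5}/2$. Hoeffding's inequality gives $\mathbf e^\top y/\sqrt n\prec n^{-1/4}$. Since $\|zI-H\|=O(\log n)$, projecting $y$ onto $\mathbf e^\perp$ changes the quadratic form by $\prec n^{-1/4}$. The form stays negative, so $r_0\ge z$. ∎
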